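# Necessity of Potential-Based Shaping for Stochastic Policies with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether potentials are the only way to augment a reward without changing optimal behavior, when the agent cannot tell some states apart. The answer depends on the memory of the agent. For every $m$, we construct a shaping reward that is not potential-based, has no effect on stochastic policies with $m$ memory states, and can be exploited with $m+1$. Such rewards come from polynomial identities of $m\times m$ matrices, and they exist at horizon $H$ if and only if $H\ge 2m$. Our main result is that if at most $k$ states share an observation, then $k$ memory states rule out all such rewards, for any number of states and any horizon. In fact, the policy gradient at one generic policy with $k$ memory states determines the reward up to potential-based shaping, and $k-1$ memory states do not suffice for this. For deterministic policies, the memory that makes potentials necessary lies between $k$ and $k^2+k+1$ states.

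## I. Introduction

A reinforcement learning (RL) agent learns slowly when its rewards are sparse. A common remedy is to add a shaping reward, at the risk that the agent learns to collect this reward and neglects its task. Potential-based reward shaping (PBRS) removes the risk [2]. When the state is observed, PBRS is also *necessary*: no other shaping reward preserves the optimal policies of every task [2], [4], [5].

When some states are indistinguishable, the best policy may be stochastic [3]. This motivated Xiao et al. [1], whose Proposition 1 shows that PBRS preserves optimal stochastic policies, and whose gridworld contains two indistinguishable states. They did not consider the converse.

The converse matters in practice. A designer may check a shaping reward against a simple agent, and later train an agent with more memory. If the first agent is unable to exploit a flaw in the reward, the check will miss that flaw. To our knowledge, it has not been asked how much memory makes such a check conclusive.

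We call a shaping reward *$m$-safe* if it preserves optimality, for every task, among stochastic policies with $m$ memory states. Let $k$ be the largest number of states that share an observation. The contributions are:

- We show that $m$-safe rewards correspond to polynomial identities of $m\times m$ matrices, up to one memory state. In particular, the converse of Proposition 1 of [1] is false.
- We prove that $m$-safe rewards that are not potential-based exist at horizon $H$ exactly when $H\ge2m$ (Theorem 1).
- We prove that every $k$-safe reward is potential-based. One generic policy gradient detects every other reward, and $k$ is the exact memory threshold for this test (Theorem 2).
- We show that $k^2+k+1$ memory states suffice for deterministic policies, and that $k-1$ do not (Theorem 3).

Section II discusses earlier work, and Section III fixes notation. Section IV studies safe rewards that are not potential-based. Section V proves the necessity results. Section VI gives examples, and Section VII concludes.

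## II. Related Work

Necessity of PBRS for unknown dynamics was shown in [2]. The authors of [4] studied it on a fixed transition graph. For known dynamics, two rewards were shown in [5] to order all policies alike exactly when they differ by PBRS, a positive factor, and a term with zero mean over the next state. Rewards that never rank two policies oppositely were studied in [6]. The characterizations by potentials in these papers assume that the state is observed, which is our case $k=1$.

PBRS was extended to beliefs in [7]. The authors of [8] proved necessity and sufficiency of potentials on histories in Bayes-adaptive problems. In both papers the agent has unrestricted memory. The effect of PBRS on learning with a limited view was examined in [9]. Policy gradients for finite-state controllers were developed in [10], and the state-action frequencies of memoryless policies were described in [11]. In comparison, we prove necessity with a memory bound that does not grow with the number of states or the horizon.

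Several of our tools are classical. The identity in Theorem 1 is due to Amitsur and Levitzki [12], and the matching bound adapts the usual staircase of matrix units to stochastic matrices. Proposition 1 uses the performance difference identity [13]. The generic vectors in Proposition 4 are in the spirit of linear network coding [14]. The shortest-word argument in Theorem 3 is standard for weighted automata [15].

## III. Preliminaries

### A. Environments with Indistinguishable States

An environment has finite sets $S$ and $A$ of states and actions, an initial distribution $\rho_0$, a discount factor $\gamma\in(0,1)$, and transition probabilities $\mathbb T(s,a,s')$. We allow $\sum_{s'}\mathbb T(s,a,s')<1$, and the episode ends with the remaining probability. The environment has *horizon* $H$ if every episode ends after at most $H$ actions. The horizon may be infinite.

The states are partitioned into classes $S_o$, and the agent observes only $o$. We write $k=\max_o|S_o|$.

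A *history* is a word $h$ in the letters $(o,a)$. Let $\rho_o$ be the restriction of $\rho_0$ to $S_o$. Define linear maps $B^{o'}_{o,a}:\mathbb R^{S_o}\to\mathbb R^{S_{o'}}$ and column vectors $u_{h,o}\in\mathbb R^{S_o}$ by
$$
(B^{o'}_{o,a}u)(s')=\gamma\sum_{s\in S_o}u(s)\mathbb T(s,a,s'),\qquad u_{\emptyset,o}=\rho_o,\qquad u_{h(o,a),o'}=B^{o'}_{o,a}u_{h,o}.
$$
Thus $u_{h,o}$ is the unnormalized belief after history $h$ and observation $o$. Let $U_o$ be the span of the vectors $u_{h,o}$ over all $h$.

### B. Finite-Memory Policies

An *$m$-state controller* consists of a probability row vector $\xi\in\mathbb R^m$ and nonnegative $m\times m$ matrices $X_{o,a}$ with
$$
\sum_aX_{o,a}\mathbf 1=\mathbf 1\quad\text{for every }o. \tag{1}
$$
The initial memory has law $\xi$. In memory state $i$, on observing $o$, the agent plays $a$ and moves to memory state $j$ with probability $X_{o,a}(i,j)$. The stochastic policies of [1] are the case $m=1$. A controller is *positive* if all these entries are positive, and *deterministic* if they are all $0$ or $1$.

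Write $X_h$ for the product of the matrices along $h$. The expected discounted return of a reward $F:S\times A\to\mathbb R$ is
$$
J_F=\sum_{h,o,a}\langle u_{h,o},F(\cdot,a)\rangle\;\xi X_hX_{o,a}\mathbf 1. \tag{2}
$$
A reward that also depends on the next state is replaced by its mean given $(s,a)$.

### C. PBRS and Safe Shaping

For $\phi:S\to\mathbb R$, let
$$
F_\phi(s,a)=\gamma\sum_{s'}\mathbb T(s,a,s')\phi(s')-\phi(s).
$$
By telescoping, $J_{F_\phi}=-\langle\rho_0,\phi\rangle$ for every controller [1], [2].

**Definition 1.** A reward $F$ is *potential-based* if there is a $\phi$ such that $\langle u,F(\cdot,a)-F_\phi(\cdot,a)\rangle=0$ for all $o$, $a$ and $u\in U_o$.

That is, $F$ and $F_\phi$ have the same conditional mean given everything the agent has seen and done. If $U_o=\mathbb R^{S_o}$ for all $o$, this means $F=F_\phi$.

**Definition 2.** A reward $F$ is *$m$-safe* if, for every reward $R$, each maximizer of $J_{R+F}$ among $m$-state controllers also maximizes $J_R$ among them.

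Fix a default action $a_0$. Let $V_0(s)$ be the return of $F$ from $s$ when $a_0$ is always played. Define
$$
g=F-F_{-V_0},\qquad c\big(h\,(o,a)\big)=\langle u_{h,o},g(\cdot,a)\rangle .
$$
The Bellman equation gives $g(\cdot,a_0)=0$. Moreover, $J_F$ differs by a constant from
$$
J_g=\sum_{h\ne\emptyset}c(h)\,\xi X_h\mathbf 1. \tag{3}
$$

**Proposition 1.** *(i) $F$ is $m$-safe if and only if $J_F$ is constant on $m$-state controllers, that is, $J_g=0$ on them. The same holds within deterministic controllers.*

*(ii) $F$ is potential-based if and only if $c\equiv0$, and if and only if $F$ is $m$-safe for every $m$.*

*Proof.* (i) Adding a constant does not change the maximizers. Conversely, take $R=-F$. Every controller maximizes $J_{R+F}=0$, so every controller maximizes $-J_F$. The constant value of $J_g$ is $0$, as is seen by always playing $a_0$.

(ii) If $c\equiv0$, then $\phi=-V_0$ satisfies Definition 1. If $F$ is potential-based, then $J_F=J_{F_\phi}$ by (2), so $F$ is $m$-safe for all $m$. Finally, suppose $F$ is $m$-safe for all $m$. Consider the controller that plays the actions of $h$ for as long as the observations agree with $h$, and plays $a_0$ from then on. By (3), the sum of $c$ over the nonempty prefixes of $h$ is zero. This holds for every $h$, so $c\equiv0$. ∎

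By part (ii), any reward whose return is the same for all history-dependent policies already satisfies Definition 1. Allowing potentials on beliefs or histories would therefore not remove the counterexamples below.

## IV. Safe Shaping Without Potentials

Equation (3) is a series in noncommuting matrices, and it can vanish even though its coefficients do not. We first make this correspondence precise, and then find the shortest horizon at which it occurs.

A polynomial in noncommuting variables is an *identity of size $m$* if it vanishes on all real $m\times m$ matrices. Write $x_h$ for the monomial of a word $h$, and define
$$
f_{o,a,t}=\sum_{|h|=t}c\big(h\,(o,a)\big)\,x_h .
$$

**Proposition 2.** *If every $f_{o,a,t}$ is an identity of size $m$, then $F$ is $m$-safe. If $F$ is $(m+1)$-safe, then every $f_{o,a,t}$ is an identity of size $m$.*

*Proof.* The first claim follows from (3).

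For the second, add to $\{1,\dots,m\}$ an absorbing memory state $\star$ that always plays $a_0$. Take small nonnegative $m\times m$ matrices $Y_{o,a}$ and vectors $z_{o,a}$. From memory $i\le m$, play $a$ and move to $j\le m$ with probability $Y_{o,a}(i,j)$. Play $a\ne a_0$ and move to $\star$ with probability $z_{o,a}(i)$. With the remaining probability, play $a_0$ and move to $\star$. For every initial law $\xi$ on $\{1,\dots,m\}$,
$$
0=J_g=\sum_{t}\sum_{o,\;a\ne a_0}\xi f_{o,a,t}(Y)\,(Y_{o,a}\mathbf 1+z_{o,a}).
$$
Varying $\xi$ and $z_{o,a}$ gives $\sum_tf_{o,a,t}(Y)=0$. Scaling $Y$ separates the degrees. Each $f_{o,a,t}$ with $a\neq a_0$ therefore vanishes on an open set of matrices, and hence on all of them. For $a=a_0$ the polynomial is zero. ∎

Every homogeneous identity can be realized in an environment. A *branching program* writes a polynomial as $f=L_1\cdots L_H$. Here $L_t=\sum_aL_{t,a}x_a$ has dimensions $n_{t-1}\times n_t$, with $n_0=n_H=1$. Its *size* is $n=\sum_{t<H}n_t$.

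**Proposition 3.** *Given such a program, there are an environment with one observation, $2n$ states and horizon $H$, a reward $F$, and a constant $\kappa>0$ such that $J_F=\kappa\,\xi f(X)\mathbf 1$ for every controller. If $f\neq0$, then $F$ is not potential-based.*

*Proof.* Rescale the program so that every row of every $L_{t,a}$ has absolute sum at most $1$. The states are $(t,v,\sigma)$ with $0\le t<H$, $1\le v\le n_t$ and $\sigma=\pm1$. The initial state is $(0,1,+1)$. There is one action for each variable, and a further action $a_0$ that ends the episode with no reward.

For $t<H$, action $a$ moves $(t-1,v,\sigma)$ to $(t,v',\sigma\operatorname{sgn}L_{t,a}(v,v'))$ with probability $|L_{t,a}(v,v')|$, and earns nothing. At $(H-1,v,\sigma)$, it earns $\sigma L_{H,a}(v,1)$ and ends the episode. Summing over paths gives the formula for $J_F$.

If $f\ne0$, some fixed sequence of actions has nonzero return, whereas playing $a_0$ has return zero. By Proposition 1, $F$ is not potential-based. ∎

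The Amitsur–Levitzki theorem [12] states that
$$
\mathcal S_{2m}=\sum_{\pi}\operatorname{sgn}(\pi)\,x_{\pi(1)}\cdots x_{\pi(2m)},
$$
where $\pi$ ranges over the permutations of $\{1,\dots,2m\}$, is an identity of size $m$.

**Theorem 1.** *In an environment of horizon $H\le2m-1$, every $m$-safe reward is potential-based. There is a deterministic environment with horizon $2m$ and fewer than $2\cdot4^m$ states that has a reward which is $m$-safe but not $(m+1)$-safe.*

*Proof.* Let $H\le 2m-1$, and suppose that $F$ is $m$-safe and not potential-based. Then $\Phi=\sum_hc(h)x_h$ is a nonzero polynomial of degree at most $H$. Each of its monomials ends in a letter $(o,a)$ with $a\ne a_0$.

By (3), $\Phi(X)\mathbf 1=0$ on all $m$-state controllers. These have nonempty interior in the affine space (1), so the equation holds on that whole space. After a change of basis, we may replace $\mathbf 1$ by the unit vector $e_m$, both here and in (1).

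Make the invertible substitution
$$
x_{o,a}=y_{o,a}\quad(a\ne a_0),\qquad x_{o,a_0}=1+y_{o,a_0}-\sum_{a\ne a_0}y_{o,a}.
$$
It turns $\Phi$ into a nonzero polynomial $\Psi$ of degree at most $H$, whose monomials still end in a non-default letter. We have
$$
\Psi(Y)e_m=0\quad\text{whenever}\quad Y_{o,a_0}e_m=0\text{ for all }o. \tag{4}
$$

Choose a monomial $y_{\alpha_1}\cdots y_{\alpha_\ell}$ with nonzero coefficient in $\Psi$. The walk
$$
m\to1\to1\to2\to2\to\cdots\to m-1\to m-1\to m
$$
has $2m-1\ge\ell$ edges. (For $m=1$ it is a single loop.) Let $i_0\to\cdots\to i_\ell$ be its last $\ell$ edges. With matrix units $E_{ij}$ and scalars $z_j$, put
$$
Y_\alpha=\sum_{j:\,\alpha_j=\alpha}z_jE_{i_{j-1}i_j}.
$$
Only the last edge enters $m$, and $\alpha_\ell$ is non-default, so (4) applies. These edges can be ordered into a walk from $i_0$ in only one way. Hence the coefficient of $z_1\cdots z_\ell$ in $e_{i_0}^\top\Psi(Y)e_m$ is the coefficient of the chosen monomial. This contradicts (4).

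For the second claim, compute $\mathcal S_{2m}$ by a program whose nodes are the sets $I$ of indices already used. Reading $x_a$ with $a\notin I$ leads to $I\cup\{a\}$, with weight $(-1)^{|\{b\in I:\,b>a\}|}$. The size is $4^m-1$, and no rescaling is needed. Proposition 3 gives a deterministic environment and a reward that is $m$-safe and not potential-based. By the first claim, this reward is not $(m+1)$-safe. ∎

**Remark 1.** For rational data, deciding $1$-safety is polynomial-time equivalent to deciding whether a determinant of affine forms vanishes identically. In one direction, $J_g$ is the ratio of a bordered determinant to a nonvanishing determinant, both with entries affine in the action probabilities. In the other, homogenize the determinant, write it as a branching program of polynomial size [16], and apply Proposition 3. The setting of [1] thus contains symbolic determinant identity testing [17].

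## V. Necessity of PBRS for Finite-Memory Policies

The memory required by Theorem 1 grows with the horizon. This section gives bounds that depend only on $k$. They apply to all environments, including those with cycles and infinitely many reachable beliefs.

### A. Stochastic controllers

Let $D_o(s,i)$ be the discounted frequency with which the state is $s\in S_o$ and the memory is $i$. As an $S_o\times m$ matrix, it satisfies
$$
D_o=\sum_hu_{h,o}\,\xi X_h,\qquad D_{o'}=\rho_{o'}\xi+\sum_{o,a}B^{o'}_{o,a}D_oX_{o,a}. \tag{5}
$$
The columns of $D_o$ lie in $U_o$. Call a positive controller *spanning* if they span $U_o$ for every $o$.

The difficulty in building such a controller is that the memory is updated before the next observation is seen. One update must serve all possible next observations.

**Proposition 4.** *If $m\ge k$, then almost every $m$-state controller is spanning.*

*Proof.* The minors of each $D_o$ are rational functions of the controller. It therefore suffices to construct one spanning controller. Discard the observations with $U_o=0$.

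*Step 1: Perturbing the uniform policy.* Let $Z$ be the space of row vectors in $\mathbb R^m$ with sum zero. Take $\xi$ uniform and
$$
X_{o,a}=|A|^{-1}\mathbf 1\xi+\epsilon W_{o,a},
$$
where the rows of $W_{o,a}$ lie in $Z$. For small $\epsilon$, this is a positive controller. The vector
$$
d_o:=D_o\mathbf 1=\sum_h|A|^{-|h|}u_{h,o}
$$
does not depend on $\epsilon$ or $W$. It is nonzero because its terms are nonnegative and not all zero. Equation (5) gives
$$
d_{o'}=\rho_{o'}+|A|^{-1}\sum_{o,a}B^{o'}_{o,a}d_o,\qquad D_{o'}=d_{o'}\xi+\epsilon\sum_{o,a}B^{o'}_{o,a}D_oW_{o,a}. \tag{6}
$$
For small $\epsilon$, we thus have $D_o=\sum_t\epsilon^tD_o^{(t)}$, with
$$
D_o^{(0)}=d_o\xi,\qquad D_{o'}^{(t+1)}=\sum_{o,a}B^{o'}_{o,a}D_o^{(t)}W_{o,a}. \tag{7}
$$

*Step 2: Ordering the beliefs by depth.* Define
$$
U_o^{-1}=0,\qquad U_o^0=\mathbb Rd_o,\qquad U_{o'}^{t+1}=U_{o'}^t+\sum_{o,a}B^{o'}_{o,a}U_o^t.
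$$
These are subspaces of $U_o$. By (6), $\rho_o\in U_o^1$, so they eventually equal $U_o$.

Choose a basis $v_{o,1}=d_o,v_{o,2},\dots,v_{o,k_o}$ of $U_o$ by extending bases along this chain. A basis vector has *depth* $t$ if it is added at stage $t$. Note that $k_o\le m$.

Suppose $v_{o',j'}$ has depth $t+1$. If $v_{o,j}$ has depth $t$, let $\beta_{o',j'}(o,j,a)$ be the coordinate of $B^{o'}_{o,a}v_{o,j}$ on $v_{o',j'}$. Otherwise, set it to zero.

For fixed $o'$, the vectors $\beta_{o',2},\dots,\beta_{o',k_{o'}}$ are linearly independent. Those of depth $t+1$ are independent because the images of the depth-$t$ basis vectors span $U_{o'}^{t+1}/U_{o'}^t$. Those of different depths have disjoint supports.

*Step 3: Choosing the memory updates.* For vectors $\eta_{o,j,a}\in Z$, put
$$
\nu_{o',1}=\xi,\qquad \nu_{o',j'}=\sum_{o,j,a}\beta_{o',j'}(o,j,a)\,\eta_{o,j,a}\quad(j'\ge2).
$$
By Step 2, for each $o'$ the linear map $\eta\mapsto(\nu_{o',j'})_{j'\ge2}$ is onto $Z^{k_{o'}-1}$. We have $k_{o'}-1\le\dim Z$ and $\xi\notin Z$. Hence $\nu_{o',1},\dots,\nu_{o',k_{o'}}$ are independent for all $\eta$ outside a proper algebraic subset.

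Fix an $\eta$ for which this holds at every observation. By independence, there are matrices $W_{o,a}$ with rows in $Z$ such that
$$
\nu_{o,j}W_{o,a}=\eta_{o,j,a}\quad\text{for all }j.
$$

*Step 4: Computing the leading terms.* We claim that, modulo matrices with columns in $U_o^{t-1}$,
$$
D_o^{(t)}\equiv\sum_{j:\ v_{o,j}\text{ has depth }t}v_{o,j}\,\nu_{o,j}.
$$
This is clear for $t=0$. If it holds for $t$, then (7) gives, modulo matrices with columns in $U_{o'}^t$,
$$
D_{o'}^{(t+1)}\equiv\sum_{a}\ \sum_{(o,j)\text{ of depth }t}B^{o'}_{o,a}v_{o,j}\,\eta_{o,j,a}\equiv\sum_{j'\text{ of depth }t+1}v_{o',j'}\,\nu_{o',j'}.
$$
This proves the claim.

Now write the columns of $D_o$ in the basis $v_{o,j}$. Row $j$ is $\epsilon^{t}(\nu_{o,j}+O(\epsilon))$, where $t$ is the depth of $v_{o,j}$. These rows are independent for small $\epsilon>0$, so $D_o$ has rank $k_o$. ∎

We can now state the main result. Below, $\nabla J_F$ is the gradient with respect to $X$ within the affine space (1). At a positive controller, it vanishes exactly when the tabular softmax policy gradient does.

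**Theorem 2.** *Let at most $k$ states share an observation, and let $m\ge k$. For almost every $m$-state controller $(\xi,X)$, the following are equivalent for all rewards $F$:*

1. *$F$ is potential-based.*
2. *$F$ is $m$-safe.*
3. *$\nabla J_F(\xi,X)=0$.*

*For every $m<k$, there is an environment with classes of size at most $k$ in which (3) fails to imply (1) at every $m$-state controller.*

*Proof.* Proposition 1 shows that statement 1 implies 2, and that 2 implies 3. Take a spanning controller, and assume statement 3. Let $V(s,j)$ be its return for $F$ from state $s$ and memory $j$, and put
$$
Q(s,a,j)=F(s,a)+\gamma\sum_{s'}\mathbb T(s,a,s')V(s',j).
$$
Differentiating the Bellman equation of the chain on states and memories gives
$$
\frac{\partial J_F}{\partial X_{o,a}(i,j)}=\langle D_o(\cdot,i),Q(\cdot,a,j)\rangle. \tag{8}
$$
By statement 3, for each $(o,i)$ this does not depend on $(a,j)$. The columns of $D_o$ span $U_o$. Hence $\langle u,Q(\cdot,a,j)\rangle$ does not depend on $(a,j)$ for any $u\in U_o$.

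On $S_o$, we have $V(\cdot,1)=\sum_{a,j}X_{o,a}(1,j)Q(\cdot,a,j)$, with weights that sum to one. Therefore
$$
\langle u,Q(\cdot,a,1)-V(\cdot,1)\rangle=0\qquad\text{for all }a\text{ and }u\in U_o.
$$
This is Definition 1 with $\phi=-V(\cdot,1)$.

For the last claim, take $k$ actions and $k$ equally likely, distinguishable initial states. The $i$-th initial state leads to a state $t_i$, where one more action is played and the episode ends. The states $t_1,\dots,t_k$ share an observation $o$, and $U_o=\mathbb R^k$.

Given a controller with $m<k$, let $\Pi$ be the $m\times k$ matrix of its action probabilities at $o$. Choose nonzero vectors $p,q$ with $p^\top D_o=0$ and $\Pi q=0$. Set $F(t_i,a)=p_iq_a$, and $F=0$ elsewhere. As a function of the controller,
$$
J_F=(p^\top D_o)(\Pi q).
$$
Both factors vanish at the given controller, so the gradient vanishes there.

Since $\Pi\mathbf 1=\mathbf 1$, the vector $q$ is not constant. Thus $F(t_i,a)$ depends on $a$ for some $i$, whereas $F_\phi(t_i,a)=-\phi(t_i)$. Hence $F$ is not potential-based. ∎

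Safety concerns all tasks at once. The theorem also has a consequence for a single task, which extends the ordering results of [5], [6] beyond $k=1$.

**Corollary 1.** *Let $m\ge k$, and let $R$ be a reward that is not potential-based. Suppose that $R$ and $R'$ never rank two $m$-state controllers in strictly opposite orders. Then $R'-\kappa R$ is potential-based for some $\kappa\ge0$. In particular, no amount of additional memory produces such a reversal.*

*Proof.* At a spanning controller, $\nabla J_R\ne0$. If $\nabla J_{R'}$ were not a nonnegative multiple of it, a small step would increase $J_R$ and decrease $J_{R'}$. Hence $\nabla J_{R'-\kappa R}=0$ for some $\kappa\ge0$, and Theorem 2 applies. ∎

**Remark 2.** Let $m^*(k)$ be the least $m$ such that $m$-safety implies being potential-based whenever the classes have size at most $k$. Theorems 1 and 2 give
$$
\log_4(k/2)<m^*(k)\le k.
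$$
Section VI-B shows that $m^*(2)=2$. We have not determined the growth of $m^*(k)$: the sharpness in Theorem 2 concerns the gradient test only. By Proposition 3, a bound $m^*(k)=O(\log k)$ would force nonzero identities of size $m$ to have branching programs of size $2^{\Omega(m)}$. That lower bound is a conjecture going back to [18], and it is open as far as we know.

### B. Deterministic controllers

Proposition 4 separates short histories from long ones by powers of $\epsilon$, which requires randomization. A deterministic controller can use a modular counter in its place.

**Theorem 3.** *Let at most $k$ states share an observation. If $J_F$ is constant on deterministic controllers with $k^2+k+1$ memory states, then $F$ is potential-based. For $k\ge2$, this is false with $k-1$ memory states.*

*Proof.* Suppose $F$ is not potential-based. Let $w=(o_1,a_1)\cdots(o_\ell,a_\ell)$ be a shortest word with $c(w)\ne0$.

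*Step 1: Each observation has few possible positions.* Let $T_o$ be the set of positions at which $o$ occurs in words of length $\ell$ with nonzero coefficient. For each $j\in T_o$, choose such a word. Its coefficient is $\lambda_j(u_j)$, where $u_j\in U_o$ is determined by the first $j-1$ letters, and the linear functional $\lambda_j$ by the remaining letters.

For $j<j'$ in $T_o$, the number $\lambda_{j'}(u_j)$ is the coefficient of a shorter nonempty word, so it is zero. The vectors $u_j$ are therefore independent, and $|T_o|\le k$.

*Step 2: A controller that follows $w$.* Color the positions greedily by $\chi:\{1,\dots,\ell\}\to\{1,\dots,k\}$ so that
$$
j<j'\ \text{ and }\ j\in T_{o_{j'}}\quad\Longrightarrow\quad\chi(j)\ne\chi(j'). \tag{9}
$$
This is possible because $j'\in T_{o_{j'}}$, so at most $k-1$ colors are forbidden at $j'$. By (9), the pairs $(\chi(j),o_j)$ are distinct.

The controller has the colors and a state $\star$ as its memory, and starts in $\chi(1)$. *Rule $j$* says: in memory $\chi(j)$, on observing $o_j$, play $a_j$ and move to $\chi(j+1)$. Here $\chi(\ell+1)=\star$. Whenever no rule applies, the controller plays $a_0$ and moves to $\star$.

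Let $g_\ell$ equal $g(\cdot,a_\ell)$ on $S_{o_\ell}$ and zero elsewhere. Let $P_{o,a}$ have entries $\gamma\mathbb T(s,a,s')$ in the rows $s\in S_o$, and zero in other rows. Define
$$
K(z)=\sum_{j<\ell}z_j\,P_{o_j,a_j}\otimes E_{\chi(j),\chi(j+1)},
$$
$$
\Gamma(z)=(\rho_0\otimes e_{\chi(1)})^\top(I-K(z))^{-1}(g_\ell\otimes e_{\chi(\ell)}).
$$
When all $|z_j|\le1$, the absolute row sums of $K(z)$ are at most $\gamma$. The geometric series then converges absolutely. It expresses $\Gamma$ as a sum over the sequences of rules that the memory permits and that end with rule $\ell$. Each sequence contributes the coefficient $c$ of its word, times one factor $z_j$ for each use of a rule $j<\ell$.

The coefficient of $z_1\cdots z_{\ell-1}$ in $\Gamma$ is $c(w)$. To see this, take any other ordering of the rules, and the first position $j$ at which it uses a rule $j'\ne j$. Then $j'>j$ and $\chi(j')=\chi(j)$. By (9), $j\notin T_{o_{j'}}$, so its word has coefficient zero. Hence $\Gamma\not\equiv0$.

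*Step 3: Replacing the weights by a counter.* Up to sign, $\Gamma(z)\det(I-K(z))$ is a bordered determinant in which each $z_j$ multiplies a matrix of rank at most $k$. It is thus a nonzero polynomial of degree at most $k$ in each variable. Such a polynomial cannot vanish on the whole grid of $(k+1)$-th roots of unity. With $\omega=e^{2\pi i/(k+1)}$, there are therefore integers $r_j$ such that
$$
\Gamma(\omega^{r_1},\dots,\omega^{r_{\ell-1}})\ne0.
$$

Attach to the colors a counter modulo $k+1$. It starts at zero, and increases by $r_j$ whenever rule $j<\ell$ is used. The controller now has $k(k+1)+1$ memory states. The nonzero value above equals $\sum_r\omega^r\Gamma_r$, where $\Gamma_r$ sums $c$ over the sequences that reach rule $\ell$ with counter $r$. So some $\Gamma_r$ is nonzero.

Change the action of rule $\ell$ to $a_0$ at counter value $r$ only. By (3), this changes $J_F$ by $-\Gamma_r$. Both controllers are deterministic, which proves the first claim.

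For the second claim, take a chain of $k$ states with one observation and actions $0,1$. The action sequence $0^{k-1}1$ earns $1$, and any deviation ends the episode with no reward. This reward is not potential-based. Consider a deterministic controller with $k-1$ memory states that has played $0$ for $k-1$ steps. It is now in a memory state it has visited before, so it plays $0$ again. Every such controller has return zero. ∎

## VI. Examples

Both examples have $k=2$, so one bit of memory makes PBRS necessary by Theorem 2. They differ in whether that bit is needed.

### A. Puddle-Jump Gridworld

In the gridworld of [1], only the states $(9,8)$ and $(8,9)$ share an observation $o$. Take $\gamma<1$. We show that every $1$-safe reward $F$ is potential-based here.

Let $V$ and $Q$ be the value functions of the uniform policy for $F$. By (8), $Q(s,a)=V(s)$ at every reachable state outside $S_o$. Changing the policy at those states therefore leaves $V$ and $Q$ unchanged on reachable states.

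Such a change can steer the agent to either state of $S_o$ while avoiding the other. By continuity, two positive policies of this kind have independent frequency vectors $D_o$. Applying (8) to both shows that $Q(s,a)=V(s)$ on $S_o$ as well. Hence $F$ is potential-based, with $\phi=-V$.

### B. Two Corridors

The agent starts at one of two distinguishable entrances $\sigma=\pm1$, each with probability $1/2$. It is then carried along a corridor of $n\ge1$ cells. The two cells at each depth are indistinguishable. In the last cell, the agent plays $a=\pm1$ and the episode ends. Let $F=\sigma a$ in that cell, and $F=0$ elsewhere.

Every memoryless stochastic policy has $J_F=0$. So does every policy that uses only the time and its last $n$ observations. A controller that stores $\sigma$ in one bit earns $\gamma^n$. Thus $F$ is $1$-safe and not potential-based. For $n=1$, this refutes the converse of Proposition 1 of [1] with four states.

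The reward can also do harm. Let the task pay $1$ for choosing $a=+1$ in the last cell. With $F$ added, the best memoryless agent still solves the task. The best one-bit agent plays $a=\sigma$, and loses half of the task return.

## VII. Conclusion

When states are indistinguishable, whether PBRS is necessary depends on the memory of the agent. Matrix identities give other safe shaping rewards for every memory size $m$, beginning at horizon exactly $2m$. If at most $k$ states look alike, then $k$ stochastic memory states exclude all such rewards, and one generic policy gradient detects them.

Our results concern exact invariance, and do not bound the size of the gradient that exposes an unsafe reward. A quantitative version remains open. So do the growth of $m^*(k)$ and the gap between $k$ and $k^2+k+1$ for deterministic controllers.
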